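# TOTAL POSITIVITY CAPS THE OVERFITTING OF GAUSSIAN FEEDBACK LOOPS AT A FOURTH ROOT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A search that learns from its own scores can push a worthless formula past the usual multiple testing corrections. A recent study demonstrates this on a Gaussian family of formulas and their variants, where its searcher inflates the best null score by a factor of up to $\sqrt2$. We determine how much worse the inflation can be on a large class containing that family. We assume that the scores are Gaussian with unit variances and *totally positive*, meaning that no partial correlation is negative. The dependence graph and the number of formulas are arbitrary.

First, we find the worst case up to a constant. If no two formulas have correlation above $\rho$, no searcher with $M$ evaluations gains more than order $\min\{\sqrt M,(M/(1-\rho))^{1/4}\}$ in expectation. This order is attained for every $\rho\in[1/2,1)$. Second, we give a hurdle that needs no reruns, only the true correlations of the evaluated formulas. It grows as the fourth root of their summed variance inflation factors, and it holds for every searcher and all true effects. Its constant is large. Third, we show that the assumption must cover formulas that were never evaluated. One searcher gains order $\sqrt M$ although all correlations lie in $[0,\sqrt3/2]$ and every set it evaluates is totally positive.

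## 1 INTRODUCTION

An automated discovery loop proposes a formula, reads its score, and uses that score to choose the next proposal. Anonymous (2027) show that standard corrections fail for such loops, and repair them by rerunning the search on null data. Their theory uses a two-level Gaussian family. The searcher finds the best of many independent representatives, then evaluates variants that have correlation $\rho$ with it. Its best null score is asymptotically $(\rho+\sqrt{1-\rho^2})\sqrt{2\log M}$, at most $\sqrt2$ times the fixed-design level.

The authors caution that real grammars need not have this cluster structure. That leaves the size of the problem open. For unrestricted covariances the worst case is of order $\sqrt M$, and a wide range separates this from $\sqrt{\log M}$.

Their family has a property familiar from multiple testing: it is totally positive (MTP$_2$). For a fixed design, this classical form of positive dependence suffices for the Simes and Benjamini–Hochberg procedures. We ask what protection it still gives once there is feedback.

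Contributions.

1. **The worst case is a fourth root, on every dependence graph** (Section 3). For totally positive Gaussian scores with correlations at most $\rho\in[1/2,1)$, the largest expected null score is of order $\min\{\sqrt M,(M/(1-\rho))^{1/4}\}$. For fixed $\rho$, the factor $\sqrt2$ can thus be raised to order $M^{1/4}/\sqrt{\log M}$ and no further.
2. **A different trial count gives a valid hurdle** (Section 4). Count each formula as $1/(1-R^2)$ trials, where $R^2$ is the share of its variance explained by earlier formulas. For totally positive Gaussian scores, the fourth root of this count controls every evaluated formula at once.
3. **Two natural weakenings of the assumption fail** (Section 5.2). Order $\sqrt M$ returns if we require only nonnegative correlations and total positivity of the evaluated set.

The main new tool is a halving lemma for minimum-variance portfolios (Lemma 1).

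## 2 RELATED WORK

**Positive dependence.** A nondegenerate Gaussian vector is MTP$_2$ exactly when its precision matrix has no positive off-diagonal entry (Karlin & Rinott, 1983). Sarkar (1998) proved the Simes inequality under MTP$_2$. Benjamini & Yekutieli (2001) control the false discovery rate under the weaker PRDS condition, which for one-sided Gaussian tests follows from nonnegative correlations. Agrawal et al. (2022) use total positivity to model asset returns. These works concern a fixed set of variables. Under feedback, we find that the two conditions give different exponents.

**Adaptive data analysis.** Dwork et al. (2015) protect a reused dataset by perturbing the answers. In the Gaussian model, exact answers allow bias of order $\sqrt M$, and added noise brings the worst-case error to order $M^{1/4}$ (Russo & Zou, 2016; Wang et al., 2016). Our fourth root has a different source, since our answers are exact. We know of no published bound below $\sqrt M$ for totally positive fields that is independent of their size.

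**Search on Gaussian fields.** Work on Gaussian process optimisation shows what particular algorithms can find, on trees (Dorard & Shawe-Taylor, 2010) and on large domains (Wüthrich et al., 2021). The closest result is that of Addario-Berry & Maillard (2018, Section 4). On a tree of depth $D$, they estimate internal nodes by averaging leaves, and reach a standardised value of order $\sqrt D$ with $D^{2+o(1)}$ queries. Our attaining example adapts their algorithm. Our contribution is the converse, for all searchers and without any tree.

**Online learning.** We borrow several proof ideas. Halving is analysed by Littlestone (1988), and Ben-David et al. (2009) turn a mistake bound into a small family of predictors. Sequential chaining is developed by Rakhlin et al. (2015). Randomised covers remove logarithms in Alon et al. (2021) and Block et al. (2021), and chaining through changes of measure appears in Audibert & Bousquet (2007). The truncation in Lemma 1 is a standard device for Dirichlet forms (Beurling & Deny, 1958). Lemma 2 uses a matrix form of Foster's (1949) identity.

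## 3 HOW FAR FEEDBACK CAN INFLATE A SCORE

A *grammar* is a finite set $\mathcal F$ of formulas with scores
$$S(f)=\theta(f)+Z(f),\qquad Z\sim N(0,\Sigma).$$
The matrix $\Sigma$ is positive definite with unit diagonal. The true effects $\theta(f)$ are arbitrary constants, and the global null is $\theta=0$.

A *searcher* evaluates distinct formulas $f_1,f_2,\dots$. It chooses each one, and when to stop, from the earlier formulas, their exact scores and independent randomness. It may know $\theta$ and $\Sigma$. Repeated evaluations reveal nothing and are not counted.

**Assumption 1** (Total positivity). *Every off-diagonal entry of $\Sigma^{-1}$ is at most zero.*

The assumption covers the family of Anonymous (2027), and any genealogy in which a variant is a positive multiple of its parent plus fresh noise. It also covers the standardised Gaussian free field on any weighted graph, including grids and expanders. Unlike tree models, the class has full dimension among correlation matrices.

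**Definition 1** (Inflation count). *Let $\sigma_k^2$ be the residual variance when $Z(f_k)$ is regressed on $Z(f_1),\dots,Z(f_{k-1})$, computed from $\Sigma$ as if these formulas were fixed. The inflation count after $m$ evaluations is*
$$N_m=\sum_{k\le m}\sigma_k^{-2}\ \ge\ m .$$

### 3.1 THE CEILING

**Theorem 1** (Fourth-root bound). *Under Assumption 1, for every searcher, every $\theta$ and every $\alpha\in(0,1)$, with probability at least $1-\alpha$,*
$$|S(f_k)-\theta(f_k)|\ \le\ 93\,N_k^{1/4}+3\sqrt{\log(1/\alpha)}\qquad\text{for every evaluated }f_k. \tag{1}$$
*If no two evaluated formulas have correlation above $\rho\in[0,1)$, then $N_k\le k/(1-\rho)$.*

Let $V(M,\rho)$ be the supremum of $\mathbb E\max_k Z(f_k)$ over searchers with at most $M$ evaluations and over grammars that satisfy Assumption 1 and have off-diagonal correlations at most $\rho$.

**Corollary 1** (The order is exact). *For $M\ge8$ and $1/2\le\rho<1$,*
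$$\frac1{11}\ \le\ \frac{V(M,\rho)}{\min\{\sqrt M,\ (M/(1-\rho))^{1/4}\}}\ \le\ 96 .$$
*The upper bound holds for all $M\ge1$ and $0\le\rho<1$.*

The proofs are in Appendices A–D.

### 3.2 WHY POSITIVITY HELPS

For nonempty $A\subseteq\mathcal F$, let $\mu_A$ be the probability vector on $A$ that minimises $\mu^\top\Sigma\mu$, and put
$$\operatorname{vol}(A)=(\mu_A^\top\Sigma\mu_A)^{1/2}\in(0,1].$$
This is the volatility of the long-only minimum-variance portfolio of $A$. It can only rise when $A$ shrinks. For $z\in\mathcal F$, let $\operatorname{med}(A,z)$ be the smallest median of $\Sigma(z,x)$ when $x\sim\mu_A$.

**Lemma 1** (Volatility halving). *Under Assumption 1, let $\varepsilon>0$ and*
$$A_+=\{x\in A:\Sigma(z,x)\ge\operatorname{med}(A,z)+\varepsilon\},\qquad A_-=\{x\in A:\Sigma(z,x)\le\operatorname{med}(A,z)-\varepsilon\}.$$
*Each of these sets is either empty or has volatility at least $\operatorname{vol}(A)+\varepsilon/8$.*

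Suppose an observer must guess, one at a time, the correlations of the evaluated formulas with an unknown formula $x$. The observer keeps the set $A$ of formulas still possible and guesses the median. Each error raises the volatility by an eighth of its size. The absolute errors therefore sum to at most 8, however long the search runs. For a general correlation matrix they can sum to $\sqrt M$, because $x$ may load $\pm M^{-1/2}$ on each of $M$ independent formulas.

The eventual winner thus has little freedom to line up with the noise already seen. Appendix C turns this into an entropy bound of order $\sqrt N$, whose square root is the leading term of (1).

## 4 A HURDLE FOR ADAPTIVE SEARCH

Accept $f_k$ when $|S(f_k)|$ exceeds the right side of (1). Under Assumption 1, the chance of accepting any formula with $\theta(f)=0$, or of reporting any wrong sign, is at most $\alpha$. This holds when other formulas have real effects, and the budget need not be fixed in advance. The rule uses only the correlations of the evaluated formulas and their order.

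*Remark 1* (Redundancy raises the count). The usual effective trial counts discount a formula that resembles earlier ones. The inflation count charges more for it, because comparing two similar formulas measures their small difference precisely. Corollary 1 shows that some such charge is needed. As $\rho$ moves from $1/2$ to $1-1/M$, the worst case moves from order $M^{1/4}$ to order $\sqrt M$.

*Remark 2* (Relation to the impossibility claim). Proposition 1 of Anonymous (2027) is worded for every critical value computed from the budget and the realised covariance. Its argument concerns critical values calibrated to the fixed-design null law, and it should be read with that restriction. In the Gaussian model, the upper $\alpha$ quantile of $\chi_M$ is valid for every searcher with $M$ evaluations, by (2) below.

*Remark 3* (Arbitrary common factors). Suppose $Z(f)=\langle\gamma(f),U\rangle+s(f)Z'(f)$ with $\|\gamma(f)\|^2+s(f)^2=1$. Here $U\sim N(0,I_d)$ is independent of a field $Z'$ satisfying Assumption 1. Given $U$, any searcher is a searcher on $Z'$, and $|Z(f)|\le\|U\|+|Z'(f)|$. So (1) holds with $\|U\|\sim\chi_d$ added and with $N_k$ computed from $Z'$.

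## 5 TWO SEARCHERS

Both examples are under the global null.

### 5.1 A searcher that reaches the ceiling

The first searcher descends a binary tree. At each step it compares two branches by averaging several formulas attached to each.

**Proposition 1.** *For $M\ge8$ and $1/2\le\rho<1$, there is a grammar satisfying Assumption 1, with off-diagonal correlations at most $\rho$, on which some searcher uses at most $M$ evaluations and ends with a score of variance at most 1 and mean at least*
$$\tfrac1{11}\min\{\sqrt M,\ (M/(1-\rho))^{1/4}\}.$$

Bonferroni and the fixed-design Gaussian max test have critical values at most $\sqrt{2\log(2M/\alpha)}$. Against this searcher they are too low by a polynomial factor, and their size tends to one by Chebyshev's inequality.

### 5.2 A searcher that escapes it

A practitioner sees only the evaluated formulas, and might hope to check Assumption 1 on those. The second searcher defeats that check. It holds pairwise tournaments within each generation and breeds the next generation from the average of the winners.

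**Proposition 2** (Positivity of the output is not enough). *For $n\ge2$ and $M=2n^2$, there is a grammar with all off-diagonal correlations in $[0,\sqrt3/2]$, and a searcher with $M$ evaluations, such that:*

1. *on every run, the submatrix of $\Sigma$ on the evaluated formulas satisfies Assumption 1, and $N_M\le4M$;*
2. *the last score has variance at most 1 and mean at least $(n-1)/(2\sqrt\pi)$, which is of order $\sqrt M$.*

## 6 DISCUSSION

Fix a bound $\rho\in[\sqrt3/2,1)$ on the correlations. The worst null score of a Gaussian feedback loop then has order $\sqrt{\log M}$ for independent formulas, $M^{1/4}$ for totally positive ones, and $\sqrt M$ for nonnegatively correlated ones. A fixed design has worst-case order $\sqrt{\log M}$ in all three classes.

The results assume Gaussian scores, and the hurdle assumes known correlations. We do not claim that any deployed alpha grammar is totally positive, and Proposition 2 shows that a search log cannot establish this. We have not optimised constants. The hurdle (1) improves on the $\chi_M$ quantile only at budgets of tens of millions or more. It settles the growth rate, and does not replace null calibration at present budgets.

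## A PROOF OF LEMMA 1

Write $\mathcal E(\phi,\psi)=\phi^\top\Sigma^{-1}\psi$ and $\mathcal E(\phi)=\mathcal E(\phi,\phi)$. Assumption 1 gives
$$\mathcal E(\phi,\psi)\le0\quad\text{whenever $\phi,\psi\ge0$ have disjoint supports.}\tag{A1}$$
If $\phi\ge1$ on a nonempty set $A'$, then Cauchy–Schwarz gives
$$1\le\mu_{A'}^\top\phi=\mathcal E(\Sigma\mu_{A'},\phi)\le\operatorname{vol}(A')\,\mathcal E(\phi)^{1/2}.\tag{A2}$$
We will construct such a $\phi$ with small energy.

**Two potentials.** Let $g=\Sigma(z,\cdot)$. Then $\mathcal E(g,\psi)=\psi(z)$ for every $\psi$, and $\mathcal E(g)=1$. Split $g$ into its positive and negative parts. By (A1),
$$0\le g_-(z)=\mathcal E(g_+,g_-)-\mathcal E(g_-)\le-\mathcal E(g_-).$$
So $g_-=0$. Since $z$ is arbitrary, all entries of $\Sigma$ are nonnegative.

Let $\mu=\mu_A$, $v=\operatorname{vol}(A)$ and $u=\Sigma\mu/v^2\ge0$. The first-order conditions for $\mu$ say that $u\ge1$ on $A$, with equality on the support of $\mu$. Also
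$$\mathcal E(u,\psi)=\mu^\top\psi/v^2,\qquad \mathcal E(u)=v^{-2},\qquad u(z)=\mathcal E(g,u)\le1/v .$$

**A truncation.** For $s\ge0$ and $t=s+\varepsilon$, put $\psi=\min\{(g-su)_+,\ \varepsilon u\}$. Pointwise,
$$g-\psi=(g-tu)_++su-(su-g)_+ .$$
Therefore
$$\mathcal E(g-\psi,\psi)=\varepsilon\,\mathcal E\big((g-tu)_+,u\big)-\mathcal E\big((g-tu)_+,\varepsilon u-\psi\big)+s\,\mathcal E(u,\psi)-\mathcal E\big((su-g)_+,\psi\big).$$
The first and third terms are nonnegative because $\mu\ge0$. The two subtracted terms are at most zero by (A1). Hence
$$\mathcal E(\psi)\le\mathcal E(g,\psi)=\psi(z)\le\varepsilon/v.\tag{A3}$$
Put $p=\mu^\top\psi/\varepsilon$. Since $u=1$ on the support of $\mu$,
$$\mu\{g\ge t\}\le p\le\mu\{g>s\}.$$

Now let $A'$ be $A_-$ or $A_+$, assumed nonempty. Put $v'=\operatorname{vol}(A')\ge v$ and $\eta=\varepsilon/(2v')$. Note that $\eta^2v/\varepsilon\le\eta/2$.

**The case $A'=A_-$.** Take $t=\operatorname{med}(A,z)$, so that $p\ge1/2$. We have $s\ge0$ because $g\ge0$ and $A_-$ is nonempty. Put $\phi=u-\eta\psi/\varepsilon$. On $A_-$ we have $g\le s\le su$, so $\psi=0$ and $\phi\ge1$. By (A3),
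$$v^2\mathcal E(\phi)\le1-2\eta p+\eta^2v/\varepsilon\le1-\eta/2 .$$

**The case $A'=A_+$.** Take $s=\operatorname{med}(A,z)\ge0$, so that $p\le1/2$. Applying (A2) to $g/t$ gives $v'\ge t$. Thus $\eta\le\eta t/\varepsilon\le1/2$. Put $\phi=(1-\eta)u+\eta\psi/\varepsilon$.

At a point of $A_+$ where $g\ge tu$, we have $\phi=u\ge1$. At any other point of $A_+$, we have $\psi\ge g-su\ge t-su$, so
$$\phi\ge(1-\eta t/\varepsilon)\,u+\eta t/\varepsilon\ge1 .$$
By (A3),
$$v^2\mathcal E(\phi)\le(1-\eta)^2+2\eta(1-\eta)p+\eta^2v/\varepsilon\le1-\eta/2 .$$

In both cases (A2) gives $v/v'\le\sqrt{1-\eta/2}\le1-\eta/4$. So $v'-v\ge\eta v'/4=\varepsilon/8$. ∎

## B INNOVATIONS AND THE INFLATION COUNT

Fix $\theta$ and condition on the searcher's own randomness. Each proposal is then a function of the earlier values of $Z$. Write the regression of Definition 1 as
$$Z(f_k)=\sum_{i<k}w_{ki}Z(f_i)+\sigma_k\xi_k .$$
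The event that a given sequence $f_1,\dots,f_k$ is proposed depends only on the values of $Z$ at its first $k-1$ members. So $\xi_k$ is standard normal given the past.

After $m$ evaluations, let $K$ be the submatrix of $\Sigma$ on $f_1,\dots,f_m$. Let $B$ be the lower triangular matrix with rows $b_k$, where $b_{kk}=1/\sigma_k$ and $b_{ki}=-w_{ki}/\sigma_k$ for $i<k$. Then $\xi=B\,(Z(f_i))_{i\le m}$ and $B^\top B=K^{-1}$. Define
$$\ell_k(x)=\sum_{i\le k}b_{ki}\,\Sigma(f_i,x).$$
For an evaluated formula $x$, the vector $(\Sigma(f_i,x))_i$ is a column of $K$. Hence
$$Z(x)=\langle\ell(x),\xi\rangle,\qquad\|\ell(x)\|_2=1.\tag{2}$$
In particular $\max_k|Z(f_k)|\le\|\xi\|_2$. None of this uses Assumption 1.

**Lemma 2.** *Under Assumption 1, $\sum_{k\le m}\|b_k\|_1^2\le9N_m$. If also $K_{ij}\le\rho$ for all $i\ne j$, where $0\le\rho<1$, then $N_m\le m/(1-\rho)$.*

*Proof.* Marginalising out coordinate $l$ changes a precision matrix $Q$ to $Q_{ij}-Q_{il}Q_{lj}/Q_{ll}$. This keeps the off-diagonal entries nonpositive. So Assumption 1 passes to every principal submatrix of $\Sigma$. It follows that $w_{ki}\ge0$, and that $P=K^{-1}$ has nonpositive off-diagonal entries.

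Since $K_{ii}=1$ and $K_{ij}\le1$,
$$\|B\mathbf 1\|_2^2=\sum_{i,j}P_{ij}\le\sum_{i,j}P_{ij}K_{ij}=m\le N_m .$$
Now $\|b_k\|_1=2/\sigma_k-(B\mathbf 1)_k$, and the triangle inequality gives the first claim.

For the second,
$$m=\sum_{i,j}P_{ij}K_{ij}\ge(1-\rho)\operatorname{tr}P+\rho\,\mathbf 1^\top P\mathbf 1\ge(1-\rho)\operatorname{tr}P,$$
and $\operatorname{tr}P=\sum_{k,i}b_{ki}^2\ge N_m$. ∎

## C PROOF OF THEOREM 1

The last sentence of the theorem is part of Lemma 2. For (1), we first approximate every vector $\ell(x)$ by a random vector whose $k$th coordinate is chosen before $\xi_k$ is revealed.

**Lemma 3** (A randomised cover). *Under Assumption 1, fix $T\ge1$ and $\delta>0$. There is a rule that computes a number $Y_k$ from $f_1,\dots,f_k$ and private randomness, with the following property. Fix any sequence $f_1,\dots,f_m$ with $N_m\le T$, and let $\pi$ be the law of $Y=(Y_k)_{k\le m}$. For every $x\in\mathcal F$ there is a law $\nu_x$ on $\mathbb R^m$ such that*
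$$\nu_x\le e^{96\sqrt T/\delta}\,\pi\qquad\text{and}\qquad\mathbb E_{\nu_x}\|Y-\ell(x)\|_2^2\le\delta^2 .$$

*Proof.* Put $q_{ki}=\|b_k\|_1|b_{ki}|$, so that $\sum q_{ki}\le9T$ by Lemma 2. Put $\kappa=16/\delta^2$ and $\lambda=6\sqrt T/\delta$.

*The decoder.* We map an array of real corrections $(a_{ki})_{i\le k\le m}$ to a vector $Y$. Start with $A=\mathcal F$ and process the pairs $(k,i)$ in lexicographic order. At $(k,i)$, set
$$y_{ki}=\operatorname{med}(A,f_i)+a_{ki}.$$
If $a_{ki}>0$, keep the members $x'$ of $A$ with $\Sigma(f_i,x')\ge y_{ki}$. If $a_{ki}<0$, keep those with $\Sigma(f_i,x')\le y_{ki}$. Leave $A$ unchanged if $a_{ki}=0$ or if nothing would remain. Output $Y_k=\sum_{i\le k}b_{ki}y_{ki}$.

*The law $\pi$.* Let $\omega_{ki}$ be a unit point mass at zero plus $\kappa q_{ki}$ times Lebesgue measure. Draw the $a_{ki}$ independently, with density
$$\frac{e^{-\lambda|a|}}{1+2\kappa q_{ki}/\lambda}$$
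relative to $\omega_{ki}$. Then $Y_k$ uses only $f_1,\dots,f_k$ and private randomness.

*The law $\nu_x$.* At $(k,i)$, let $r=\Sigma(f_i,x)-\operatorname{med}(A,f_i)$. Draw a fresh exponential variable $W$ of rate $\kappa q_{ki}$, with $W=\infty$ if $q_{ki}=0$, and set
$$a_{ki}=\operatorname{sign}(r)\,(|r|-W)_+ .$$
The correction never overshoots, so $x$ stays in $A$. By Lemma 1, each step raises $\operatorname{vol}(A)$ by at least $|a_{ki}|/8$. Therefore
$$\sum_{k,i}|a_{ki}|\le8.\tag{C1}$$

*The density ratio.* Given the earlier corrections, $a_{ki}$ has density $e^{-\kappa q_{ki}(|r|-|a|)}\le1$ relative to $\omega_{ki}$ on the closed interval between $0$ and $r$. It has density zero elsewhere. By (C1), the density of the whole array relative to its law under the first rule is at most
$$\prod_{k,i}(1+2\kappa q_{ki}/\lambda)\,e^{\lambda|a_{ki}|}\le\exp(18\kappa T/\lambda+8\lambda)=e^{96\sqrt T/\delta}.$$
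Both rules use the same decoder, so the bound passes to the laws of $Y$.

*The error.* We have $|y_{ki}-\Sigma(f_i,x)|=\min(|r|,W)$. Write $q=q_{ki}$ and use $se^{-s}\le1-e^{-s}$. Given the earlier corrections,
$$q\,\mathbb E\min(|r|,W)^2=\int_0^{|r|}2qt\,e^{-\kappa qt}\,dt\le\frac2\kappa\int_0^{|r|}(1-e^{-\kappa qt})\,dt=\frac2\kappa\,\mathbb E|a_{ki}| .$$
By Cauchy–Schwarz, $(Y_k-\ell_k(x))^2\le\sum_iq_{ki}(y_{ki}-\Sigma(f_i,x))^2$. Summing over $k$ and using (C1) bounds the expected squared error by $16/\kappa=\delta^2$. ∎

**Stopping.** Fix $T\in\{1,2,4,\dots\}$. Stop the searcher just before any evaluation that would take its count above $T$. The decision is made before that score is seen. The stopped search has $m\le T$ evaluations.

**Chaining.** For $j\ge1$, let $Y^j$ be generated by Lemma 3 with $\delta=4^{-j}$, using independent private randomness for each $j$. Put $Y^0=0$ and $\Delta^j=Y^j-Y^{j-1}$. Define the constants
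$$d_j=5\cdot4^{-j},\qquad H_j=121\cdot4^j\sqrt T+\log(1/\alpha),\qquad\beta_j=\sqrt{2H_j}/d_j .$$
Let $\mathbb E_\pi$ average over the private randomness with the search held fixed, and set
$$L_j^\pm=\mathbb E_\pi\exp\!\big(\pm\beta_j\langle\Delta^j,\xi\rangle-\tfrac12\beta_j^2\|\Delta^j\|_2^2\big).$$
Given the private randomness, $\Delta^j_k$ is determined before $\xi_k$ is drawn. The exponential is therefore the final value of a martingale of mean one, and $\mathbb EL_j^\pm=1$.

By Markov's inequality, with probability at least $1-\alpha/(2T)$,
$$L_j^\pm\le4T\,2^j/\alpha\quad\text{for all $j\ge1$ and both signs.}\tag{C2}$$

Fix a run satisfying (C2) and any formula $x$ evaluated in it. Let $\mathbb E_\nu$ denote expectation when the $Y^j$ are drawn independently from their laws $\nu_x$. By Lemma 3, with $\|\ell(x)\|_2=1$ covering the case $j=1$,
$$\mathbb E_\nu\|\Delta^j\|_2^2\le(4^{-j}+4^{-(j-1)})^2=d_j^2 .$$
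The joint law of $(Y^j,Y^{j-1})$ under $\nu$ is at most $\exp(120\cdot4^j\sqrt T)$ times its law under $\pi$. Jensen's inequality and (C2) now give
$$\pm\beta_j\langle\mathbb E_\nu\Delta^j,\xi\rangle-\tfrac12\beta_j^2d_j^2\ \le\ 120\cdot4^j\sqrt T+\log(4T2^j/\alpha)\ \le\ H_j .$$
The last step uses $\log(4T2^j)\le2\sqrt T+j\log2\le4^j\sqrt T$. Hence
$$|\langle\mathbb E_\nu\Delta^j,\xi\rangle|\le d_j\sqrt{2H_j}.$$

Since $\|\mathbb E_\nu Y^j-\ell(x)\|_2\le4^{-j}$, the vectors $\mathbb E_\nu\Delta^j$ sum to $\ell(x)$. By (2),
$$|Z(x)|\le\sum_{j\ge1}d_j\sqrt{2H_j}\le55\sqrt2\,T^{1/4}+\tfrac53\sqrt{2\log(1/\alpha)}\le78\,T^{1/4}+3\sqrt{\log(1/\alpha)} .$$

**Removing the stopping.** The failure probabilities $\alpha/(2T)$ sum to $\alpha$ over $T=1,2,4,\dots$. For each evaluated $f_k$, take the $T$ with $N_k\le T<2N_k$. The search stopped at $T$ evaluates $f_k$, and $78\cdot2^{1/4}<93$. This proves (1). ∎

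## D THE TWO SEARCHERS AND COROLLARY 1

**Proof of Proposition 1.** Put
$$J=\min\{M,\sqrt{M/(1-\rho)}\}\ge4,\qquad D=\lfloor J/4\rfloor\ge J/8,\qquad n=\lceil2(1-\rho)D\rceil .$$

*The grammar.* Take a binary tree of depth $D$ with independent $N(0,1/D)$ edge increments. Let $G_v$ be the sum of the increments from the root to $v$. To each node $v$ of depth $d\ge1$, attach $n+1$ formulas with
$$Z(v,j)=\sqrt{\rho D/d}\;G_v+\sqrt{1-\rho}\;\epsilon_{v,j},$$
where the $\epsilon_{v,j}$ are independent standard normals. These scores have unit variance and off-diagonal correlations at most $\rho$.

The quadratic form in the joint density of all the $G_v$ and $Z(v,j)$ is a positive combination of terms $(G_v-G_{\mathrm{parent}(v)})^2$ and $(Z(v,j)-\sqrt{\rho D/d}\,G_v)^2$. Its off-diagonal entries are nonpositive. Marginalising as in Lemma 2 gives Assumption 1.

*The search.* Start at the root. Evaluate $n$ formulas at each child of the current node, and move to the child with the larger average. At depth $D$, evaluate the remaining formula of the node reached. The cost is
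$$2Dn+1\le4(1-\rho)D^2+2D+1\le M/4+M/2+1\le M .$$

At one step, let $X_1,X_2$ be the two edge increments. The difference of the averages is $\sqrt{\rho D/d}\,(X_1-X_2)$, which has variance at least $1/D$, plus independent noise of variance $2(1-\rho)/n\le1/D$. Its correlation with $X_1-X_2$ is therefore at least $1/\sqrt2$.

The chosen increment is $\frac12(X_1+X_2)\pm\frac12(X_1-X_2)$, with the sign of that difference. It has mean at least $1/\sqrt{2\pi D}$ and second moment $1/D$. The chosen increments are independent across steps. So the last score has variance at most 1 and mean at least
$$\sqrt{\rho D/(2\pi)}\ge\sqrt{J/(32\pi)}\ge\sqrt J/11 .\qquad∎$$

**Proof of Corollary 1.** Proposition 1 gives the lower bound. Identity (2) gives $V\le\sqrt M$. Integrating the tail bound in Theorem 1 gives
$$V\le93\,(M/(1-\rho))^{1/4}+3\int_0^\infty e^{-s^2}ds\le96\,(M/(1-\rho))^{1/4}.\qquad∎$$

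**Proof of Proposition 2.** Split $\{1,\dots,2n\}$ into $n$ pairs. A *selection* contains one index from each pair. A *history* $h$ is a sequence of at most $n-1$ selections.

*The grammar.* For every history take $G_h\sim N(0,2/n)$ and $\epsilon_{h,1},\dots,\epsilon_{h,2n}\sim N(0,1)$, all independent. Write $hc$ for $h$ followed by the selection $c$, and define
$$P_\emptyset=0,\qquad X_{h,j}=P_h+G_h+\epsilon_{h,j},\qquad P_{hc}=\frac1n\sum_{j\in c}X_{h,j}.$$
The formulas are the $X_{h,j}$, standardised. In generation $t\le n$, where $h$ has length $t-1$,
$$\operatorname{Var}X_{h,j}=1+(3t-1)/n<4 .$$

All coefficients are nonnegative, so all correlations are nonnegative. The term $\epsilon_{h,j}$ carries at least a quarter of the variance of $X_{h,j}$. It is independent of every other formula of the same or an earlier generation. So $\Sigma$ is positive definite, and off-diagonal correlations are at most $\sqrt3/2$.

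*The search.* Start from the empty history. Evaluate its $2n$ formulas, select the higher score in each pair, and append that selection to the history. Continue until $n$ generations have been evaluated. Each $\sigma_k^2$ is at least $1/4$, so $N_M\le4M$.

Each selection adds to $P$ a fresh $G_h$ and the average of $n$ independent maxima of two standard normals. Such a maximum has mean $1/\sqrt\pi$ and variance below 1. The last standardised score therefore has mean at least $(n-1)/(2\sqrt\pi)$ and variance at most 1.

*The evaluated submatrix.* Fix any sequence of selections. Let $X_t\in\mathbb R^{2n}$ be generation $t$ along it, and let $P_t$ be the average of its selected coordinates, with $P_0=0$. The precision matrix of $(X_1,\dots,X_n)$ is the matrix of the quadratic form
$$\sum_{t=1}^n(X_t-P_{t-1}\mathbf 1)^\top C\,(X_t-P_{t-1}\mathbf 1),\qquad C=\Big(I+\tfrac2n\mathbf 1\mathbf 1^\top\Big)^{-1}=I-\tfrac2{5n}\mathbf 1\mathbf 1^\top .$$
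Here $C\mathbf 1=\frac15\mathbf 1$ and $\mathbf 1^\top C\mathbf 1=\frac{2n}5$. The off-diagonal entries are as follows.

| pair of formulas | entry |
|---|---|
| both selected, in the same generation $t<n$ | $-\frac2{5n}+\frac{2n}5\cdot\frac1{n^2}=0$ |
| any other pair in one generation | $-\frac2{5n}$ |
| one selected in generation $t$, one in generation $t+1$ | $-\frac1{5n}$ |
| all remaining pairs | $0$ |

None is positive, and standardising does not change signs. So every evaluated submatrix satisfies Assumption 1. ∎
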